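\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[The limits of ordering]{The limits of ordering for data-compatibility of projection methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
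We determine, up to absolute constants, what a projection method can gain in
the worst case from an ordering of the constraints that is chosen with full
knowledge of the data and then kept fixed. Let $m$ closed convex sets in a
Hilbert space be processed in $\ell\geq3$ equal blocks, with equal weights and
a constant relaxation $\lambda\in(0,1]$. Put $s=\lambda\ell$ and
$\cE=s^{2}\min\{1,(1+s^{2})/m\}$. If the least-squares proximity function
attains its minimum, then the best ordering guarantees a proximity value of
$1+O(\cE)$ times that minimum. On consistent data it reaches a small proximity
value $\gamma$, from distance $R$, in $O((1+\cE)R^{2}/(s\gamma))$ sweeps. Both
bounds are sharp: affine subspaces in dimension $O(m^{2})$ attain them for all
orderings simultaneously. In particular, unrelaxed cyclic projections can lose
a factor of order $m^{2}$ in each of the $m!$ orders, and the largest speed-up
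that these methods can guarantee over the rate of simultaneous projections is
of order $m^{1/4}$. For unrelaxed string-averaging over disjoint, equally
weighted strings of length $\ell$, every assignment can lose a factor of order
$\ell^{2}$.
\end{abstract}

\maketitle

\section{Introduction}

Constraints that come from measurements seldom have a common point. Censor,
Zaknoon and Zaslavski \cite{CZZ} therefore proposed to judge an iterative
process by whether it reaches a point that is compatible with the data up to a
given tolerance, and they asked when this can be guaranteed in advance. They
gave such a guarantee for string-averaging methods on consistent constraints.
For inconsistent constraints they gave one for the simultaneous projection
method, whose fixed points are exactly the least-squares solutions.

Methods that visit the constraints one after another, singly or in blocks, are
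more attractive in practice. On inconsistent data, however, they settle on a
limit cycle that depends on the order of the visits. The usual response is to
choose that order carefully. A bad example for one prescribed order says
nothing against this response, because the user may reorder the example. To
find its limits one needs data that are bad for all orders at once.

We construct such data and prove matching upper bounds. Let $m$ sets be split
into $\ell\geq3$ equal blocks, which are visited cyclically with a constant
relaxation $\lambda\in(0,1]$. We call the ordered partition an
\emph{arrangement}. The numbers $\ell$ and $\lambda$ are fixed first. The
arrangement may then depend on the data in any way, but it is the same in every
sweep. Both accuracy and speed are governed by
\begin{equation}\label{eq:E}
s:=\lambda\ell\quad\text{and}\quad
\cE:=s^{2}\min\Big\{1,\frac{1+s^{2}}{m}\Big\}.
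\end{equation}
The table shows the worst cases over all data, in all dimensions, up to absolute
constants. Its first row is the relative excess of the guaranteed proximity
value over the least-squares minimum, which is assumed to be attained. Its
second row is the number of sweeps needed on consistent data to reach the
proximity value $\gamma$ from distance $R$, when $R^{2}/\gamma$ is large.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
 & prescribed arrangement & best arrangement\\ \hline
relative excess & $s^{2}$ & $\cE$\\
number of sweeps & $(1+s^{2})R^{2}/(s\gamma)$ & $(1+\cE)R^{2}/(s\gamma)$
\end{tabular}
\end{center}
The last column is our main contribution. It has four consequences.
\begin{enumerate}
\item For $s\geq\sqrt m$, ordering gains at most a constant factor. In
particular, there is an inconsistent system of $m$ affine constraints on which
unrelaxed cyclic projections miss the least-squares value by a factor of order
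$m^{2}$, whichever order is used.
\item The best arrangement guarantees a bounded loss exactly when
$s=O(m^{1/4})$. This means a relaxation $\lambda=O(m^{-3/4})$ for cyclic
projections, or $O(m^{1/4})$ unrelaxed blocks.
\item The number of sweeps is smallest when $s$ is of order $m^{1/4}$, and it is
then of order $m^{-1/4}R^{2}/\gamma$. The classical bound for simultaneous
projections is $O(R^{2}/\gamma)$, and no prescribed arrangement improves on it.
\item One uniformly random arrangement, drawn without looking at the data,
attains the optimal bounds in expectation.
\end{enumerate}
Strings behave differently from blocks. For unrelaxed string-averaging over
disjoint, equally weighted strings of length $\ell$, the loss can be of order
$\ell^{2}$ for every assignment, however large $m$ is.

Section \ref{sec:comp} recalls data-compatibility, and Section \ref{sec:origin}
discusses earlier work. The algorithm is given in Section \ref{sec:alg}.
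Sections \ref{sec:compare} and \ref{sec:cycles} contain the tools for the upper
and the lower bounds, respectively. The theorems on accuracy and on speed are
proved in Sections \ref{sec:accuracy} and \ref{sec:speed}. Section
\ref{sec:strings} treats string-averaging, and Section \ref{sec:hsm} returns to
constrained minimization and lists the cases that remain open.

\section{Data-compatibility}\label{sec:comp}

Let $\Gamma=\{C_i\}_{i=1}^{m}$ be a family of nonempty closed convex sets in a
real Hilbert space $H$. Let $P_i$ be the metric projection onto $C_i$, and put
$d_i(x):=\|x-P_ix\|$ and $\phi_i:=d_i^{2}/2$. We use the proximity function of
\cite{CZZ} with equal weights,
\[
\Phi(x):=\operatorname{Prox}_{\Gamma}(x)=\frac1m\sum_{i=1}^{m}\phi_i(x).
\]
Each $\phi_i$ is convex, and $\nabla\phi_i=I-P_i$ is firmly nonexpansive
\cite{BC}, that is,
\begin{equation}\label{eq:firm}
\langle\nabla\phi_i(x)-\nabla\phi_i(y),x-y\rangle\geq
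\|\nabla\phi_i(x)-\nabla\phi_i(y)\|^{2}.
\end{equation}
Any average $\psi$ of functions $\phi_i$ also satisfies \eqref{eq:firm}, has a
$1$-Lipschitz gradient, and obeys $\|\nabla\psi\|^{2}\leq2\psi$. The next
condition is assumed throughout.

\begin{condition}\label{cond:min}
The function $\Phi$ has a minimizer $z^{*}$. We write $g:=\Phi(z^{*})$.
\end{condition}

The data are consistent exactly when $g=0$. The following notions are from
\cite[Section 2]{CZZ}.

\begin{definition}
A point $x$ is \emph{$\gamma$-compatible} with $\Gamma$ if
$\Phi(x)\leq\gamma$, and $\Pi(\Gamma,\gamma)$ is the set of these points. The
\emph{$\gamma$-output} of a sequence is its first $\gamma$-compatible term. It
is undefined if there is no such term.
\end{definition}

\begin{problem}
Suppose that the constraints may be arranged in the most favorable way for the
data at hand. For which $\gamma$ is the $\gamma$-output of a sequential
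projection method certain to be defined, and how soon is it reached?
\end{problem}

\section{Origin and motivation}\label{sec:origin}

Limit cycles of cyclic projections were studied by Gubin, Polyak and Raik
\cite{GPR}. Censor, Eggermont and Gordon \cite{CEG} showed that, for
hyperplanes, the cycles shrink to a least-squares solution as the relaxation
tends to zero. For general convex sets the cycles need not converge in this
limit \cite{CRW}, and for three or more sets they are not characterized by any
variational principle \cite{BCC}. Block-iterative and string-averaging schemes
for convex sets come from \cite{AC} and \cite{CEH}. The practical weight of the
ordering was stressed by Herman and Meyer \cite{HM} and, for ordered subsets, by
Hudson and Larkin \cite{HL}.

For linear systems, Oswald and Zhou \cite{OZ} proved that reordering improves
the convergence estimates of successive over-relaxation. Sun and Ye \cite{SY}
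found a gap, quadratic in the number of coordinates, between a prescribed cyclic
order and random control. See also \cite{YD} for recent bounds on Kaczmarz's
method.

The closest work concerns incremental gradient methods, of which our algorithm
is a special case. Our upper bounds for a prescribed arrangement are of the
classical type surveyed in \cite{Be}, and serve as a benchmark. Mishchenko,
Khaled and Richt\'arik \cite{MKR} analyzed a single random shuffle by comparing
the iterates with the path traced by the gradients at a minimizer. Our upper
bound on accuracy adapts their idea. For general convex components their
step-size restriction amounts to $s=O(1)$, and it gives $O(R^{2}/\gamma)$ sweeps
on consistent data. Data-dependent orders were designed in \cite{LGD}. Lower
bounds valid for all permutations were proved in \cite{RLP,CLY}, for the error
after a given number of sweeps on strongly convex sums. To our knowledge, the
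term $s^{4}/m$ in \eqref{eq:E} was not known to be unavoidable, and neither the
$m^{2}$ loss for all orders nor the optimal speed-up $m^{1/4}$ has been
established before.

\section{The problem and the algorithm}\label{sec:alg}

Fix integers $\ell\geq3$ and $b\geq1$ and a number $\lambda\in(0,1]$. Put
$m=\ell b$, and let $s$ and $\cE$ be as in \eqref{eq:E}. An arrangement
$\sigma=(B_1,\dots,B_\ell)$ is an ordered partition of $\{1,\dots,m\}$ into
blocks of size $b$. The symbol $\Ex$ denotes the mean over all arrangements. The
letters $c$ and $C$ denote positive absolute constants, which may change from
line to line.

\begin{algorithm}\label{alg:bip}
\textbf{Block-iterative projections with a fixed arrangement.}

\textbf{Initialization}: Choose an arrangement $\sigma$ and a point $x_0\in H$.

\textbf{Iterative step}: For $t\geq0$ let $B(t):=B_{1+(t\bmod\ell)}$ and
\[
x_{t+1}=(1-\lambda)x_t+\frac{\lambda}{b}\sum_{i\in B(t)}P_ix_t .
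\]
The $k$th \emph{iterate} is $x^{k}:=x_{k\ell}$, and we write
$x^{k+1}=T_\sigma x^{k}$.
\end{algorithm}

For $b=1$ this is the method of relaxed cyclic projections. With
$\Phi_t:=b^{-1}\sum_{i\in B(t)}\phi_i$, the step reads
$x_{t+1}=x_t-\lambda\nabla\Phi_t(x_t)$. Sweep $k$ consists of the times
$I_k:=\{k\ell,\dots,(k+1)\ell-1\}$, and we write
$[a_t]_k:=\ell^{-1}\sum_{t\in I_k}a_t$ for an average over that sweep. Thus
$[\Phi_t(x)]_k=\Phi(x)$ for every fixed $x$.

\begin{lemma}\label{lem:energy}
For every arrangement and every $k\geq0$,
\begin{align}
[\Phi_t(x_t)]_k&\leq4g+s^{-1}\big(\|x^{k}-z^{*}\|^{2}-\|x^{k+1}-z^{*}\|^{2}\big),
\label{eq:energy}\\
\Phi(x^{k})&\leq2(1+s^{2})[\Phi_t(x_t)]_k.\label{eq:spread}
\end{align}
\end{lemma}

\begin{proof}
Since $\langle x-P_ix,P_ix-P_iz^{*}\rangle\geq0$, we have
$\langle\nabla\phi_i(x),x-z^{*}\rangle\geq d_i(x)^{2}-d_i(x)d_i(z^{*})$. Using
$\lambda\leq1$, and then $2uv\leq u^{2}/2+2v^{2}$, we get
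\begin{align}
\|x_{t+1}-z^{*}\|^{2}
&\leq\|x_t-z^{*}\|^{2}-\frac\lambda b\sum_{i\in B(t)}
\big(d_i(x_t)^{2}-2d_i(x_t)d_i(z^{*})\big)\nonumber\\
&\leq\|x_t-z^{*}\|^{2}-\lambda\Phi_t(x_t)+4\lambda\Phi_t(z^{*}).\label{eq:step}
\end{align}
Summation over $I_k$ gives \eqref{eq:energy}. For $t\in I_k$ we have
$\|x_t-x^{k}\|^{2}\leq s^{2}[\|\nabla\Phi_u(x_u)\|^{2}]_k\leq
2s^{2}[\Phi_u(x_u)]_k$. The functions $d_i$ are $1$-Lipschitz, so
$\Phi_t(x^{k})\leq2\Phi_t(x_t)+\|x_t-x^{k}\|^{2}$. Averaging gives
\eqref{eq:spread}.
\end{proof}

For comparison, suppose that each step projects, without relaxation, onto one
set drawn independently and uniformly. Then \eqref{eq:step} shows that the
expected mean of $\Phi$ over $mN$ steps is at most
$4g+\|x_0-z^{*}\|^{2}/(mN)$. We shall see that, without relaxation, each of
these two terms can be larger by a factor of order $m^{2}$ for all fixed orders.

\section{Comparison with the simultaneous method}\label{sec:compare}

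The first lemma is a vector form of a variance bound that goes back to
Hoeffding \cite{Ho}.

\begin{lemma}\label{lem:perm}
Let $a_{ip}\in H$, $1\leq i,p\leq m$, satisfy $\sum_ia_{ip}=0$ for every $p$.
For a uniformly random permutation $\pi$,
\[
\Ex\Big\|\sum_pa_{\pi(p)p}\Big\|^{2}\leq\frac1{m-1}\sum_{i,p}\|a_{ip}\|^{2}.
\]
\end{lemma}

\begin{proof}
Let $S=\sum_{i,p}\|a_{ip}\|^{2}$. For $p\neq q$ the mean of
$\langle a_{\pi(p)p},a_{\pi(q)q}\rangle$ is
$-\sum_i\langle a_{ip},a_{iq}\rangle/(m(m-1))$. Hence the left-hand side equals
\[
\frac Sm+\frac{S-\sum_i\|\sum_pa_{ip}\|^{2}}{m(m-1)}\leq\frac S{m-1}.\qedhere
\]
\end{proof}

Let $z_{t+1}=z_t-\lambda\nabla\Phi(z_t)$ be an orbit of the relaxed simultaneous
method, with $z_0$ independent of $\sigma$. Define
\begin{gather*}
e_t:=\nabla\Phi_t(x_t)-\nabla\Phi_t(z_t),\qquad
h_t:=\langle e_t,x_t-z_t\rangle,\qquad \Delta_k:=x^{k}-z_{k\ell},\\
\eta_t:=\nabla\Phi_t(z_t)-\nabla\Phi(z_t),\qquad
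\xi_t:=\lambda\sum_{u=k\ell}^{t-1}\eta_u\quad(t\in I_k),\qquad
\zeta_k:=\lambda\sum_{u\in I_k}\eta_u,
\end{gather*}
and put $\bar h_k:=[h_t]_k$ and $V_k:=[\|\xi_t\|^{2}]_k$. By \eqref{eq:firm},
\begin{equation}\label{eq:h}
h_t\geq\frac1b\sum_{i\in B(t)}\|\nabla\phi_i(x_t)-\nabla\phi_i(z_t)\|^{2}
\geq\|e_t\|^{2}.
\end{equation}
We also use the pseudometric given by
$\varrho(x,y)^{2}:=m^{-1}\sum_i\|\nabla\phi_i(x)-\nabla\phi_i(y)\|^{2}$. It
satisfies
\begin{equation}\label{eq:rho}
\|\nabla\Phi(x)-\nabla\Phi(y)\|^{2}\leq\varrho(x,y)^{2}\leq
\langle\nabla\Phi(x)-\nabla\Phi(y),x-y\rangle .
\end{equation}

\begin{lemma}\label{lem:compare}
For every arrangement, every $k$ and every $t\in I_k$,
\begin{gather}
\|\Delta_{k+1}+\zeta_k\|^{2}\leq\|\Delta_k\|^{2}-\frac s2\bar h_k+2sV_k,
\label{eq:A}\\
\|x_t-x^{k}-(z_t-z_{k\ell})+\xi_t\|^{2}\leq s^{2}\bar h_k.\label{eq:B}
\end{gather}
Moreover, for every $y\in H$ that does not depend on $\sigma$,
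\begin{equation}\label{eq:C}
\Ex V_k\leq\frac{4s^{2}}m[\Phi(z_t)]_k,\qquad
\Ex\|\zeta_k\|^{2}\leq\frac{2s^{2}}m[\varrho(z_t,y)^{2}]_k.
\end{equation}
\end{lemma}

\begin{proof}
Fix $k$. Put $w_t=x_t-z_t+\xi_t$ for $t\in I_k$, and
$w_{(k+1)\ell}=\Delta_{k+1}+\zeta_k$. Then $w_{k\ell}=\Delta_k$ and
$w_{t+1}=w_t-\lambda e_t$. Together with \eqref{eq:h}, this gives \eqref{eq:B}
and
\[
\|w_{t+1}\|^{2}-\|w_t\|^{2}
=-2\lambda h_t-2\lambda\langle e_t,\xi_t\rangle+\lambda^{2}\|e_t\|^{2}
\leq-\frac\lambda2h_t+2\lambda\|\xi_t\|^{2}.
\]
Summation gives \eqref{eq:A}.

Generate $\sigma$ by cutting a random permutation into consecutive blocks, and
let $u(p)\in I_k$ be the time at which position $p$ is used. Take
$a_{ip}=\nabla\phi_i(z_{u(p)})-\nabla\Phi(z_{u(p)})$ if $u(p)<t$, and $a_{ip}=0$
otherwise. Then $\xi_t=(\lambda/b)\sum_pa_{\pi(p)p}$ and
$\sum_i\|a_{ip}\|^{2}\leq2m\Phi(z_{u(p)})$. Since $\lambda/b=s/m$, Lemma
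\ref{lem:perm} gives $\Ex\|\xi_t\|^{2}\leq2s^{2}[\Phi(z_u)]_k/(m-1)$. This proves
the first bound in \eqref{eq:C}.

For the second bound take
\[
a_{ip}=\nabla\phi_i(z_{u(p)})-\nabla\phi_i(y)-\nabla\Phi(z_{u(p)})+\nabla\Phi(y).
\]
The terms containing $y$ cancel over a whole sweep, so
$\zeta_k=(s/m)\sum_pa_{\pi(p)p}$. Now use
$\sum_i\|a_{ip}\|^{2}\leq m\varrho(z_{u(p)},y)^{2}$ and Lemma \ref{lem:perm}.
\end{proof}

The arrangement is reused, so the errors $\zeta_k$ of different sweeps are
dependent. The next lemma shows that their norms are summable, which makes
independence unnecessary.

\begin{lemma}\label{lem:orbit}
Let $\|z_0-z^{*}\|\leq R$, $q_t:=\|\nabla\Phi(z_t)\|^{2}$ and $Q_k:=q_{k\ell}$.
Then $q_t$ is nonincreasing and
\[
\sum_{k\geq0}[\Phi(z_t)-g]_k\leq\frac{R^{2}}s,\qquad
\sum_{k\geq1}(2k-1)Q_k\leq\frac{4R^{2}}{s^{2}},\qquad
\Ex\Big(\sum_{k\geq0}\|\zeta_k\|\Big)^{2}\leq\frac{36sR^{2}}m.
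\]
\end{lemma}

\begin{proof}
Let $a_t=\langle\nabla\Phi(z_t),z_t-z^{*}\rangle$. By \eqref{eq:rho} and
convexity, $q_t\leq\varrho(z_t,z^{*})^{2}\leq a_t$ and $\Phi(z_t)-g\leq a_t$.
Thus $\|z_{t+1}-z^{*}\|^{2}\leq\|z_t-z^{*}\|^{2}-\lambda a_t$, and
$\sum_ta_t\leq R^{2}/\lambda$. This proves the first estimate. By \eqref{eq:C}
with $y=z^{*}$, it also gives $\Ex\|\zeta_0\|^{2}\leq2sR^{2}/m$.

Write $\varrho_t=\varrho(z_t,z_{t+1})$. By \eqref{eq:rho},
\[
\varrho_t^{2}\leq\lambda\langle\nabla\Phi(z_t)-\nabla\Phi(z_{t+1}),
\nabla\Phi(z_t)\rangle\leq\frac\lambda2(q_t-q_{t+1}+\varrho_t^{2}).
\]
Hence $\varrho_t^{2}\leq\lambda(q_t-q_{t+1})$, and $q_t$ is nonincreasing. Since
$\nabla\Phi$ is $1$-Lipschitz, $\Phi(z_t)-\Phi(z_{t+1})\geq\lambda q_t/2$.
Multiplying by $t+1$ and summing by parts, we obtain
\[
\sum_t(t+1)q_t\leq\frac2\lambda\sum_t(\Phi(z_t)-g)\leq\frac{2R^{2}}{\lambda^{2}}.
\]
As $\sum_{t\in I_{k-1}}(t+1)\geq(2k-1)\ell^{2}/2$, the second estimate follows.

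For $t\in I_k$, the triangle and Cauchy--Schwarz inequalities give
$\varrho(z_t,z_{k\ell})^{2}\leq s(Q_k-Q_{k+1})$. So \eqref{eq:C} yields
$\Ex\|\zeta_k\|^{2}\leq2s^{3}(Q_k-Q_{k+1})/m$. Also,
$\sum_{k\geq1}k^{2}(Q_k-Q_{k+1})\leq\sum_{k\geq1}(2k-1)Q_k$. Therefore
\[
\sum_{k\geq1}\big(\Ex\|\zeta_k\|^{2}\big)^{1/2}\leq
\Big(\sum_{k\geq1}k^{-2}\Big)^{1/2}
\Big(\frac{2s^{3}}m\cdot\frac{4R^{2}}{s^{2}}\Big)^{1/2}\leq4R\sqrt{s/m}.
\]
Add the term $k=0$ and apply Minkowski's inequality.
\end{proof}

\section{Prescribing all limit cycles at once}\label{sec:cycles}

Let $M$ be an irreducible doubly stochastic $m\times m$ matrix and let
$D=D_M:=I-M$. Matrices act on $m$-tuples of vectors by
$(Dp)_i=\sum_jD_{ij}p_j$, and tuples carry the sum inner product. We have
$\sum_i(Dp)_i=0$ and
\begin{equation}\label{eq:dirichlet}
\langle Dp,p\rangle=\frac12\sum_{i,j}M_{ij}\|p_i-p_j\|^{2}\geq
\max\Big\{\frac12\|Dp\|^{2},\ \kappa_M\sum_i\|p_i-\bar p\|^{2}\Big\},
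\end{equation}
where $\bar p$ is the mean of the $p_i$ and $\kappa_M>0$. The two bounds follow
from Jensen's inequality and from irreducibility.

We call $p$ an \emph{$M$-cycle} if $p_i=P_i((Mp)_i)$ for all $i$. Equivalently,
$p\in\prod_iC_i$ and
\begin{equation}\label{eq:cycle}
\langle Dp,q-p\rangle\geq0\quad\text{for all }q\in\prod_iC_i.
\end{equation}
For the cyclic shift this description is well known; see \cite{ABRW}. The next
proposition allows us to replace the product $\prod_iC_i$ by an arbitrary closed
convex set, for many matrices $M$ at once. The idea is to store a whole
configuration in additional coordinates that are expensive to move.

Let $W$ be a Euclidean space and let
$\cX:=\{X=(X_1,\dots,X_m)\in W^{m}\mid\sum_iX_i=0\}$.

\begin{proposition}\label{prop:realize}
Let $\cK\subset\cX\setminus\{0\}$ be closed and convex, let $Y\in\cK$, and let
$\mathcal M$ be a finite set of irreducible doubly stochastic matrices. For each
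$M\in\mathcal M$, let $X^{M}\in\cK$ satisfy
\begin{equation}\label{eq:VI}
\langle D_MX^{M},X-X^{M}\rangle\geq0\quad\text{for all }X\in\cK.
\end{equation}
Let $\eta\in(0,1)$. For all sufficiently small $\varepsilon>0$, the sets
\[
C_i:=\{(X_i,X/\varepsilon)\mid X\in\cK\}\subset W\times\cX
\]
satisfy Condition \ref{cond:min} with $g>0$. For every $M\in\mathcal M$ they
have exactly one $M$-cycle $p$, and
\[
\Phi(x)\geq(1-\eta)\frac{\|X^{M}\|^{2}}{\|Y\|^{2}}\,g
\quad\text{for all }x\in\operatorname{conv}\{p_1,\dots,p_m\}.
\]
\end{proposition}

\begin{proof}
For $u\in W$, $Z\in\cX$ and $X\in\cK$,
\[
\|u-Z_i\|^{2}\leq\big(\|u-X_i\|+\|X-Z\|\big)^{2}\leq
(1+\varepsilon^{2})\big(\|u-X_i\|^{2}+\varepsilon^{-2}\|X-Z\|^{2}\big).
\]
Minimize over $X$ and then sum over $i$. Since $\sum_iZ_i=0$, this gives
\begin{equation}\label{eq:proxlow}
\Phi(u,Z/\varepsilon)\geq\frac{m\|u\|^{2}+\|Z\|^{2}}{2m(1+\varepsilon^{2})}.
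\end{equation}
So $\Phi$ attains its minimum, and
$g\leq\Phi(0,Y/\varepsilon)\leq\|Y\|^{2}/(2m)$.

The subspaces $L_i=\{(X_i,X/\varepsilon)\mid X\in\cX\}$ contain $C_i$ and have
only the origin in common. As $0\notin\cK$, we get $g>0$. By
\eqref{eq:dirichlet}, the form $\langle Dp,p\rangle$ is positive definite on
$\prod_iL_i$. A variational inequality with a coercive bilinear form has exactly
one solution on any nonempty closed convex set \cite[Chapter II]{KS}. Thus
\eqref{eq:cycle} has exactly one solution.

Write this solution as $p_i=(u_i,Z^{i}/\varepsilon)$, where $Z^{i}\in\cK$ and
$u_i=Z^{i}_i$. Let $\bar Z\in\cK$ be the mean of the $Z^{i}$, and let
$\delta^{2}=\sum_i\|Z^{i}-\bar Z\|^{2}$. The tuple $u=(u_i)$ satisfies
$\|u-\bar Z\|\leq\delta$. Insert $q_i=(X^{M}_i,X^{M}/\varepsilon)$ in
\eqref{eq:cycle}. The second components of the $q_i$ coincide and so contribute
nothing. By \eqref{eq:dirichlet},
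\[
\langle Du,u-X^{M}\rangle\leq-\kappa_M\delta^{2}/\varepsilon^{2}.
\]
On the other hand, \eqref{eq:VI} with $X=\bar Z$ gives
$\langle DX^{M},u-X^{M}\rangle\geq-\|DX^{M}\|\delta$. Subtracting, we obtain
\[
\langle D(u-X^{M}),u-X^{M}\rangle+\kappa_M\delta^{2}/\varepsilon^{2}
\leq\|DX^{M}\|\,\delta .
\]
Hence $\delta=O(\varepsilon^{2})$ and, by \eqref{eq:dirichlet}, the orthogonal
projection of $u-X^{M}$ onto $\cX$ is $O(\varepsilon)$. The vector
$\bar Z-X^{M}$ lies in $\cX$ and within $\delta$ of $u-X^{M}$, so it is
$O(\varepsilon)$ too. Therefore every $Z^{i}$ tends to $X^{M}$ as
$\varepsilon\to0$. The conclusion follows from \eqref{eq:proxlow} and the bound
on $g$.
\end{proof}

The ambient space has dimension $m\dim W$. The sets $C_i$ are affine subspaces
if $\cK$ is one, and polytopes if $\cK$ is one.

A $\gamma$-output might also occur early in a run, before the limit cycle is
approached. The following lemma lets us exclude this.

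\begin{lemma}\label{lem:lines}
For every $k_0$ and $\gamma>0$ there are $m$ lines through the origin of
$\R^{2}$ and a starting point such that Algorithm \ref{alg:bip} satisfies
$\Phi(x^{k})>\gamma$ for all $k\leq k_0$ and all arrangements.
\end{lemma}

\begin{proof}
Take distinct lines of positive slope and start in the open positive quadrant.
This quadrant is convex, and each projection maps it into itself. So every
iterate is nonzero and has a positive proximity value. There are finitely many
pairs $(k,\sigma)$, so it suffices to enlarge the starting point by a suitable
factor.
\end{proof}

If two families of sets are combined by taking Cartesian products, index by
index, then the algorithm acts separately on the two factors and the proximity
functions add.

\section{Data-compatibility with inconsistent constraints}\label{sec:accuracy}

We first compute the matrix that belongs to an arrangement $\sigma$. Read block
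indices modulo $\ell$, and let $r_i$ be the index of the block containing $i$.
If $r_j\equiv r_i-n$ with $1\leq n\leq\ell$, put
\[
(M_\sigma)_{ij}:=\frac{\lambda(1-\lambda)^{n-1}}{b\,(1-(1-\lambda)^{\ell})},
\qquad\text{where }0^{0}:=1.
\]
This matrix is irreducible and doubly stochastic. For a given tuple $p$, the
recursion $x_{t+1}=(1-\lambda)x_t+(\lambda/b)\sum_{i\in B(t)}p_i$ has exactly
one $\ell$-periodic solution, namely $x_t=(M_\sigma p)_i$ for $i\in B(t)$. Thus
the fixed points of $T_\sigma$ correspond one-to-one to the $M_\sigma$-cycles.
The points $x_t$ of such a periodic orbit lie in the convex hull of the $p_i$.

Let $D=I-M_\sigma$, let $\one=(1,\dots,1)^{T}$, and let $J=I-\one\one^{T}/m$.
The matrix $M_\sigma$ annihilates all vectors with zero block sums. If
$\omega^{\ell}=1$, it has the eigenvector $(\omega^{r_i})_i$ with eigenvalue
$\lambda/(\omega-1+\lambda)$. Hence $D$ is normal. The eigenvalues
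$w_1,\dots,w_{m-1}$ of its pseudoinverse $D^{+}$ on $\one^{\perp}$ are
\begin{equation}\label{eq:w}
w_k=1+\frac{\lambda}{e^{2\pi\mathrm{i}k/\ell}-1}
=\beta-\mathrm{i}\,\frac\lambda2\cot\frac{\pi k}\ell\quad(k<\ell),
\qquad w_k=1\quad(k\geq\ell),
\end{equation}
where $\beta:=1-\lambda/2\in[1/2,1]$. They do not depend on $\sigma$. Each
diagonal entry of $M_\sigma$ is a smallest entry of its row, so
$\tr D\geq m-1$. We shall also use the identity
$\sum_{k=1}^{\ell-1}\cot^{2}(\pi k/\ell)=(\ell-1)(\ell-2)/3$.

\begin{theorem}\label{thm:accuracy}
Let $\ell\geq3$, $b\geq1$ and $\lambda\in(0,1]$, and consider Algorithm
\ref{alg:bip}.
\begin{enumerate}
\item[(i)] Let the data satisfy Condition \ref{cond:min}. There are numbers
$\gamma_\sigma$ with $\gamma_\sigma\leq(1+40s^{2})g$ and
$\Ex\gamma_\sigma\leq(1+40\cE)g$ such that, for all $x^{0}\in H$ and $N\geq1$,
\begin{equation}\label{eq:upper}
\frac1N\sum_{k<N}\Phi(x^{k})\leq\gamma_\sigma+
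\frac{4(1+s^{2})\|x^{0}-z^{*}\|^{2}}{sN}.
\end{equation}
In particular, for some arrangement the $\gamma$-output is defined for every
$\gamma>(1+40\cE)g$ and every starting point.
\item[(ii)] There are $m$ affine subspaces of $\R^{d}$, $d\leq2m^{2}$, with
$g>0$, such that for \emph{every} arrangement $\sigma$ the operator $T_\sigma$
has exactly one fixed point $x_\sigma$, and
\[
\Phi(x_\sigma)\geq(1+c\,\cE)\,g .
\]
The same bound holds for all convex combinations of the points $x_t$ of the
sweep that starts at $x_\sigma$.
\item[(iii)] For one prescribed arrangement, statement \textup{(ii)} holds with
$s^{2}$ in place of $\cE$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Apply Section \ref{sec:compare} to the constant orbit $z_t=z^{*}$. Then
$\zeta_k=0$, and $V_k=V$ depends neither on $k$ nor on $x^{0}$. By
Cauchy--Schwarz, $V\leq s^{2}[\|\nabla\Phi_t(z^{*})\|^{2}]_0\leq2s^{2}g$. By
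\eqref{eq:C}, $\Ex V\leq4s^{2}g/m$. Put
\[
\Psi_t(x)=\Phi_t(x)-\Phi_t(z^{*})-\langle\nabla\Phi_t(z^{*}),x-z^{*}\rangle .
\]
This convex function has a $1$-Lipschitz gradient, with
$\nabla\Psi_t(x_t)=e_t$ and $\Psi_t(x_t)\leq h_t$. For $t\in I_k$,
\eqref{eq:h} and \eqref{eq:B} give
\begin{align*}
\Psi_t(x^{k})&\leq h_t+\|e_t\|\,\|x^{k}-x_t\|+\tfrac12\|x^{k}-x_t\|^{2}\\
&\leq2h_t+\|x^{k}-x_t\|^{2}\leq2h_t+2\|\xi_t\|^{2}+2s^{2}\bar h_k .
\end{align*}
Since $[\Psi_t(x^{k})]_k=\Phi(x^{k})-g$, averaging and \eqref{eq:A} yield
\[
\Phi(x^{k})\leq g+10(1+s^{2})V+\frac{4(1+s^{2})}s
\big(\|x^{k}-z^{*}\|^{2}-\|x^{k+1}-z^{*}\|^{2}\big).
\]
Sum this over $k<N$, and do the same with the bounds of Lemma \ref{lem:energy}.
We obtain \eqref{eq:upper} with
\[
\gamma_\sigma:=\min\{g+10(1+s^{2})V,\ 8(1+s^{2})g\}.
\]
The first entry is at most $(1+40s^{2})g$ if $s\leq1$, and so is the second if
$s\geq1$. The mean of the first entry is at most $(1+40s^{2}(1+s^{2})/m)g$. This
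proves (i).

(ii) We apply Proposition \ref{prop:realize} to the set of all $M_\sigma$, with
two different affine sets $\cK$. An $m$-tuple of vectors in $\R^{m}$ is
identified with the matrix that has them as rows. The inner product is then the
Frobenius product, and $D$ acts by left multiplication. Put $n=m-1$. A bar
denotes the mean over the indices $1,\dots,n$.

\emph{First construction.} Let $W=\R^{m}$,
$\cK=\{X\in\cX\mid\tr X=n\}$ and $Y=J$. By \eqref{eq:w}, $\bar w$ is real and
lies in $[1/2,1]$. The matrix $X^{\sigma}=D^{+}/\bar w$ belongs to $\cK$, and
$DX^{\sigma}=J/\bar w$. The functional
$\langle DX^{\sigma},X\rangle=\tr X/\bar w$ is constant on $\cK$, so
\eqref{eq:VI} holds. Moreover,
\begin{equation}\label{eq:first}
\frac{\|X^{\sigma}\|^{2}}{\|Y\|^{2}}=\frac{\sum_k|w_k|^{2}}{n\bar w^{2}}
\geq1+\frac1n\sum_k(\operatorname{Im}w_k)^{2}
=1+\frac{\lambda^{2}(\ell-1)(\ell-2)}{12n}\geq1+\frac{s^{2}}{54m}.
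\end{equation}

\emph{Second construction}, for $\ell\geq4$. Here we use symmetric matrices,
because they are orthogonal to the skew-symmetric term that describes the motion
along a cycle. Let $G$ be the pseudoinverse of $(D+D^{T})/2$. It is symmetric
and commutes with $D$, so the symmetric part of $DG$ is $J$. Its eigenvalues on
$\one^{\perp}$ are $y_k=|w_k|^{2}/\operatorname{Re}w_k$, that is,
\[
y_k=\beta+\frac{\lambda^{2}}{4\beta}\cot^{2}\frac{\pi k}\ell\quad(k<\ell),
\qquad y_k=1\quad(k\geq\ell).
\]
Put $\nu=\tr D/n\geq1$ and $a=\sqrt{\nu\bar y}$. These numbers do not depend on
$\sigma$. Let $W=\R^{m}\times\R^{m}$ and
\[
\cK=\Big\{(X,\mu J)\ \Big|\ X=X^{T},\ X\one=0,\ \mu\in\R,\
\frac{\tr X}n+a\mu=1\Big\},\qquad
X^{\sigma}=\frac1{2\bar y}\Big(G,\frac a\nu J\Big).
\]
Then $X^{\sigma}\in\cK$. For every $(X,\mu J)\in\cK$,
\[
\langle DX^{\sigma},(X,\mu J)\rangle
=\frac1{2\bar y}\Big(\tr X+\frac{a\mu}\nu\tr D\Big)=\frac n{2\bar y},
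\]
so \eqref{eq:VI} holds again. The point of $\cK$ nearest to the origin is
$Y=(J,aJ)/(1+a^{2})$, and $\|Y\|^{2}=n/(1+a^{2})$. Its first component is a
multiple of $J$. By Pythagoras' theorem and $a^{2}\geq\bar y$,
\[
\frac{\|X^{\sigma}\|^{2}}{\|Y\|^{2}}-1=\frac{\|X^{\sigma}-Y\|^{2}}{\|Y\|^{2}}
\geq\frac{1+a^{2}}{4n\bar y^{2}}\sum_k(y_k-\bar y)^{2}
\geq\frac{(y_1-y_j)^{2}}{8n\bar y},\qquad j:=\lfloor\ell/2\rfloor .
\]
The inequality $\tan x\leq4x/\pi$ on $[0,\pi/4]$ gives
$\cot(\pi/\ell)\geq\ell/4$ and $0\leq\cot(\pi j/\ell)\leq2/\ell\leq\ell/8$. Hence
$y_1-y_j\geq3s^{2}/256$. Also, $\bar y\leq1+s^{2}/(6n)\leq1+s^{2}/m$. Therefore
\begin{equation}\label{eq:second}
\frac{\|X^{\sigma}\|^{2}}{\|Y\|^{2}}\geq1+c\min\{s^{2},s^{4}/m\}.
\end{equation}

If $\ell=3$ then $\cE\leq10s^{2}/m$, and \eqref{eq:first} suffices. If
$\ell\geq4$, we use $\cE\leq s^{2}/m+\min\{s^{2},s^{4}/m\}$ and choose the
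better of \eqref{eq:first} and \eqref{eq:second}. In either case, Proposition
\ref{prop:realize} with a sufficiently small $\eta$ proves (ii).

(iii) Let $W=\R$, $Y_i=\cos(2\pi r_i/\ell)$,
$\cK=\{X\in\cX\mid\langle Y,X\rangle=\|Y\|^{2}\}$ and
$X^{\sigma}=D^{+}Y/\beta$. By \eqref{eq:w}, $X^{\sigma}\in\cK$. Since
$DX^{\sigma}=Y/\beta$, condition \eqref{eq:VI} holds. Finally,
$\|X^{\sigma}\|^{2}/\|Y\|^{2}=|w_1|^{2}/\beta^{2}\geq1+cs^{2}$.
\end{proof}

On the data of (ii) and (iii), $T_\sigma$ is a strict contraction. Indeed, its
linear part is a product of symmetric matrices with spectrum in $[0,1]$. Each
factor shortens every vector that it does not fix. A nonzero vector fixed by all
the factors would contradict the uniqueness of $x_\sigma$.

\begin{corollary}
For all $\ell\geq3$, $b\geq1$ and $\lambda\in(0,1]$ there are $m$ affine
subspaces, in dimension at most $2m^{2}+2$ and with $g>0$, and a starting point
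with the following property. For $\gamma=(1+c\,\cE)g$, the $\gamma$-output of
Algorithm \ref{alg:bip} is undefined for every arrangement.
\end{corollary}

\begin{proof}
Take the data of Theorem \ref{thm:accuracy}(ii), halve its constant $c$, and fix
a starting point. Since $x^{k}\to x_\sigma$, there is a $k_0$ such that
$\Phi(x^{k})>\gamma$ for all $k>k_0$ and all $\sigma$. Now form the product with
the data of Lemma \ref{lem:lines}. This does not change $g$.
\end{proof}

\section{The number of sweeps needed for data-compatibility}\label{sec:speed}

The last term of \eqref{eq:upper} does not improve with the arrangement. We now
show that $s^{2}$ can be replaced by $\cE$ there as well, and by nothing of
smaller order.

\begin{theorem}\label{thm:speed}
Let $\ell\geq3$, $b\geq1$ and $\lambda\in(0,1]$, and consider Algorithm
\ref{alg:bip}.
\begin{enumerate}
\item[(i)] Let the data satisfy Condition \ref{cond:min}, and fix $x^{0}$ with
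$\|x^{0}-z^{*}\|\leq R$. For every integer $N\geq s$,
\[
\Ex\,\frac1N\sum_{k=N}^{2N-1}\Phi(x^{k})\leq
C(1+\cE)\Big(g+\frac{R^{2}}{sN}\Big).
\]
In particular, if $g=0$ and $R^{2}/\gamma$ is sufficiently large, then some
arrangement reaches its $\gamma$-output within $C(1+\cE)R^{2}/(s\gamma)$ sweeps.
\item[(ii)] Let $R^{2}/\gamma$ exceed a threshold that depends only on $\ell$,
$b$ and $\lambda$. Then there are $m$ linear subspaces of $\R^{d}$,
$d\leq2m^{2}+3$, and a point $x^{0}$ with $\|x^{0}\|\leq R$, such that for
\emph{every} arrangement
\[
\Phi(x^{k})>\gamma\quad\text{whenever}\quad
0\leq k\leq c\,\frac{(1+\cE)R^{2}}{s\gamma}.
\]
For one prescribed arrangement, this holds with $s^{2}$ in place of $\cE$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We have $1+\cE=\min\{1+s^{2},\,1+s^{2}(1+s^{2})/m\}$. The bound with the
first entry follows from \eqref{eq:upper}. To prove the bound with the second,
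apply Section \ref{sec:compare} with $z_0=x^{0}$, and put $S=2Ng+R^{2}/s$. By
Lemma \ref{lem:orbit} and \eqref{eq:C},
\begin{equation}\label{eq:S}
\sum_{k<2N}[\Phi(z_t)]_k\leq S,\qquad
\Ex\sum_{k<2N}V_k\leq\frac{4s^{2}}mS,\qquad
\sum_{k\geq N}s^{2}Q_k\leq\frac{4R^{2}}N\leq4S .
\end{equation}
Let $A_k=(\|\Delta_k\|^{2}+\frac s2\sum_{j<k}\bar h_j)^{1/2}$. Then $A_0=0$, and
\eqref{eq:A} together with the triangle inequality gives
$A_{k+1}\leq(A_k^{2}+2sV_k)^{1/2}+\|\zeta_k\|$. By induction,
\[
A_k\leq\Big(2s\sum_{j<k}V_j\Big)^{1/2}+\sum_{j<k}\|\zeta_j\|.
\]
Square this and use Lemma \ref{lem:orbit}, \eqref{eq:S} and $R^{2}\leq sS$. We
get
\begin{equation}\label{eq:hsum}
\Ex\sum_{k<2N}\bar h_k\leq8\,\Ex\sum_{k<2N}V_k+\frac{144R^{2}}m
\leq\frac{32s^{2}+144s}m\,S .
\end{equation}
For $t\in I_k$ and $i\in B(t)$,
\[
d_i(x^{k})\leq d_i(z_t)+\|\nabla\phi_i(x_t)-\nabla\phi_i(z_t)\|+\|x_t-x^{k}\|.
\]
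By \eqref{eq:B} and the monotonicity of $q_t$, the last term is at most
$sQ_k^{1/2}+\|\xi_t\|+s\bar h_k^{1/2}$. Square the resulting sum of five terms,
and average over $i$, $t$ and $\sigma$. Each block is uniformly distributed and
$z_t$ does not depend on $\sigma$, so $\Ex\Phi_t(z_t)=\Phi(z_t)$. With
\eqref{eq:h} we obtain
\[
2\,\Ex\Phi(x^{k})\leq5\Big(2[\Phi(z_t)]_k+s^{2}Q_k+\Ex V_k
+(1+s^{2})\Ex\bar h_k\Big).
\]
Sum over $N\leq k<2N$ and insert \eqref{eq:S} and \eqref{eq:hsum}. Since
$s(1+s^{2})\leq\frac12+s^{2}(1+s^{2})$, the sum is at most
$C(1+s^{2}(1+s^{2})/m)S$. This proves (i).

(ii) We turn the inconsistent data into a slowly converging consistent problem.
Take the data $C_i\subset F$ of Theorem \ref{thm:accuracy}(ii), scaled so that
$g=1$, and let $\rho=1+c\,\cE$ be the lower bound given there. Write
$C_i=a_i+U_i$, where $U_i$ is a subspace and $a_i\perp U_i$. For $\delta>0$,
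equip $F\times\R$ with the Euclidean norm
$\|(x,\tau)\|_\delta^{2}=\|x\|^{2}+\tau^{2}/\delta^{2}$, and consider the
subspaces
\[
L_i=\{(x,\tau)\mid x-\tau a_i\in U_i\}.
\]
The projection of $(x,\tau)$ onto $L_i$ is
\[
(P_{U_i}x+\tau'a_i,\ \tau'),\qquad
\tau'=\frac{\tau+\delta^{2}\langle x,a_i\rangle}{1+\delta^{2}\|a_i\|^{2}}
=\tau+O(\delta^{2}).
\]
Fix $\sigma$. Let $T^{\delta}$, $\Phi^{\delta}$ and $\Phi^{\delta}_t$ be the
sweep operator and the proximity functions of these data. In the coordinates
$(x,\tau)$ they are a linear map and quadratic forms. They converge as
$\delta\to0$, and so does each single step. At the points $(x,1)$ their limits
are $(T_\sigma x,1)$, $\Phi(x)$ and $\Phi_t(x)$.

Since $T_\sigma$ is a strict contraction, the limit of $T^{\delta}$ has the
algebraically simple eigenvalue $1$, with eigenvector $(x_\sigma,1)$. Its other
eigenvalues lie in the open unit disc. Simple eigenvalues and spectral
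projections depend continuously on the matrix \cite[Chapter II]{Ka}. So, for
small $\delta$, $T^{\delta}$ has a real eigenvalue $\mu_\delta\to1$ with
eigenvector $v_\delta=(x_\delta,1)$, where $x_\delta\to x_\sigma$. Moreover,
\begin{equation}\label{eq:spectral}
(T^{\delta})^{k}(0,1)=\beta_\delta\mu_\delta^{k}v_\delta+O(\theta^{k}),
\qquad\beta_\delta\to1 .
\end{equation}
The error is measured in the coordinates $(x,\tau)$. Its constant and the number
$\theta<1$ do not depend on $\delta$.

Because the $L_i$ are subspaces, a step from a point $y$ lowers
$\|y\|_\delta^{2}$ by at most
$2\lambda\langle\nabla\Phi^{\delta}_t(y),y\rangle_\delta
=4\lambda\Phi^{\delta}_t(y)$. If $(y_t)$ is the sweep that starts at $v_\delta$,
it follows that
\[
(1-\mu_\delta^{2})\|v_\delta\|_\delta^{2}\leq4s\,[\Phi^{\delta}_t(y_t)]_0 .
\]
By \eqref{eq:energy} at the fixed point $x_\sigma$, the average on the right has
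a limit that is at most $4$. Also, $\|v_\delta\|_\delta^{2}\geq\delta^{-2}$.
Thus $1-\mu_\delta^{2}\leq17s\delta^{2}$ for small $\delta$, and
$\mu_\delta^{2k}\geq3/4$ for $k\leq1/(68s\delta^{2})$. By \eqref{eq:spectral}
there is a $k_0$, independent of $\delta$, such that for all small $\delta$
\[
\Phi^{\delta}\big((T^{\delta})^{k}(0,1)\big)\geq\rho/2
\quad\text{for }k_0\leq k\leq\frac1{68s\delta^{2}}.
\]
There are finitely many arrangements, so $k_0$ and the range of $\delta$ can be
chosen for all of them together.

By scaling we may assume that $\gamma=\rho/3$. Form the product with the data of
Lemma \ref{lem:lines} for this $k_0$ and $\gamma$. The starting point in that
lemma has a norm $r$ that does not depend on $\delta$. For large $R$ choose
$\delta^{-2}=R^{2}/2\geq r^{2}$. The combined starting point then has norm at
most $R$, and no iterate with
$k\leq R^{2}/(136s)=\rho R^{2}/(408s\gamma)$ is $\gamma$-compatible. For a
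prescribed arrangement, start from Theorem \ref{thm:accuracy}(iii) instead.
\end{proof}

The optimal speed-up follows. If $s\leq m^{1/4}$ then
$(1+\cE)/s\geq m^{-1/4}$. If $s\geq m^{1/4}$ then
$\cE/s\geq\min\{s,s^{3}/m\}\geq m^{-1/4}$. At $s=m^{1/4}$ we have $\cE\leq2$.
Hence cyclic projections in one random order, with $\lambda=m^{-3/4}$, have the
optimal worst-case speed among all choices of $\ell$ and $\lambda$, up to a
constant. They also lose only a constant factor on inconsistent data.

\section{String-averaging projections}\label{sec:strings}

Now let $m=\Theta\ell$ with $\ell\geq3$. An \emph{assignment} $\sigma$ splits
$\{1,\dots,m\}$ into $\Theta$ disjoint ordered strings
$(i^{t}_1,\dots,i^{t}_\ell)$. The string-averaging operator of \cite{CEH}, with
equal weights, is
\[
O_\sigma:=\frac1\Theta\sum_{t=1}^{\Theta}P_{i^{t}_\ell}\cdots P_{i^{t}_1}.
\]
Like Algorithm \ref{alg:bip}, it uses $m$ projections in $\ell$ parallel stages.
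For blocks, the excess of the best arrangement tends to zero as $m$ grows with
$\ell$ fixed. For long strings it does not.

\begin{theorem}\label{thm:strings}
Let $\ell\geq3$ and $\Theta\geq1$.
\begin{enumerate}
\item[(i)] Under Condition \ref{cond:min}, every fixed point $x$ of every
$O_\sigma$ satisfies $\Phi(x)\leq4\ell^{2}g$.
\item[(ii)] There are $m$ polyhedra in $\R^{d}$, $d\leq2m^{2}$, with $g>0$, such
that for \emph{every} assignment $\sigma$ the operator $O_\sigma$ has exactly one
fixed point $x_\sigma$, and $\Phi(x_\sigma)\geq c\,\ell^{2}g$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $M_{ij}=1$ if $j$ immediately precedes $i$ in a string. Put
$M_{ij}=1/\Theta$ if $i$ begins a string and $j$ ends a string. Let all other
entries vanish. This matrix is irreducible and doubly stochastic. The fixed
points $x$ of $O_\sigma$ correspond one-to-one to the $M$-cycles $p$, with $x$
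the mean of the $p_j$ at the ends of the strings.

(i) Insert $q_i=P_iz^{*}$ in \eqref{eq:cycle}. By \eqref{eq:dirichlet} and
$\sum_i(Dp)_i=0$,
\[
\tfrac12\|Dp\|^{2}\leq\sum_i\langle(Dp)_i,P_iz^{*}-z^{*}\rangle
\leq\|Dp\|\sqrt{2mg}.
\]
Thus $\|Dp\|^{2}\leq8mg$. Each $x-p_i$ is a sum of at most $\ell$ vectors
$(Dp)_j$ from the string of $i$. Hence
$2m\Phi(x)\leq\sum_i\|x-p_i\|^{2}\leq\ell^{2}\|Dp\|^{2}$, which gives (i).

(ii) The case $\Theta=1$ is Theorem \ref{thm:accuracy}(ii) with $b=\lambda=1$.
Let $\Theta\geq2$. We combine two matrices. The matrix $Z$ below describes a
large cycle but slightly violates \eqref{eq:VI}. The matrix $U$ satisfies
\eqref{eq:VI} with enough room to absorb that violation.

Let $r_i\in\{1,\dots,\ell\}$ be the position of $i$ in its string. Put
$\chi_{ij}=1$ if $j$ is in the same string as $i$ and $r_j\leq r_i$, and
$\chi_{ij}=0$ otherwise. Let $\theta=2^{-1/\ell}$,
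$\kappa=\theta^{-1}-1\in[1/(2\ell),1]$ and $\varphi=2\pi/\ell$. Define
\[
U:=(I-\theta M)^{-1},\qquad Z_{ij}:=\cos(\varphi(r_i-r_j)).
\]
Summing the series $\sum_k\theta^{k}M^{k}$ gives
$U_{ij}=\theta^{r_i-r_j}(\chi_{ij}+1/\Theta)$. Primes will denote the objects of
a second assignment, and $\Lambda:=\sum_i(r_i-r_i')^{2}$. Two assignments differ
by a relabeling, so primed and unprimed matrices have equal traces and norms.

The entries of $U$ lie in $[0,3/2]$, and its row sums equal
$1/(1-\theta)\leq2\ell$. So the squared norm of row $i$ is at most $3\ell$. This
squared norm equals $F(r_i)$, where
\[
F(r)=\Big(1+\frac2\Theta\Big)\sum_{k=0}^{r-1}\theta^{2k}
+\frac{\theta^{2r}}\Theta\sum_{k=1}^{\ell}\theta^{-2k}.
\]
For $1\leq r<\ell$ we have $F(r+1)-F(r)=\theta^{2r}(1-1/\Theta)\geq1/8$.
Comparing the norms of corresponding rows gives
$\|U_i-U_i'\|\geq|r_i-r_i'|/(16\sqrt{3\ell})$. Since
$DU=\theta^{-1}I-\kappa U$, we obtain
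\begin{equation}\label{eq:room}
\langle DU,U'-U\rangle=\frac\kappa2\|U-U'\|^{2}\geq\frac{\Lambda}{3072\,\ell^{2}}.
\end{equation}

Next, $(MZ)_{ij}=\cos(\varphi(r_i-1-r_j))$, so the symmetric part of $DZ$ is
$(1-\cos\varphi)Z$. Also, $\|Z\|^{2}=m^{2}/2$ and
$\|Z-Z'\|^{2}\leq2m\varphi^{2}\Lambda$. As $Z$ and $Z'$ are symmetric,
\begin{equation}\label{eq:violation}
\langle DZ,Z'-Z\rangle=-\frac{1-\cos\varphi}2\|Z-Z'\|^{2}
\geq-\frac{m\varphi^{4}\Lambda}2\geq-\frac{780\,m\Lambda}{\ell^{4}}.
\end{equation}

Let $W=\R^{m}\times\R^{m}$, $a^{2}=10^{-7}\ell^{2}/m$, $X^{\sigma}=(JU,aZ)$ and
$Y=(8J,0)$. These pairs have zero column sums. Let $\cK$ be the convex hull of
$Y$ and all the $X^{\sigma}$. Since $JD=DJ=D$, inequalities \eqref{eq:room} and
\eqref{eq:violation} give
$\langle DX^{\sigma},X^{\sigma'}-X^{\sigma}\rangle\geq0$. Furthermore,
\begin{gather*}
\langle DX^{\sigma},Y\rangle=8\tr(DU)=8m(1-\kappa/\Theta)\geq4m,\\
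0<\langle DX^{\sigma},X^{\sigma}\rangle\leq\theta^{-1}\tr U
+a^{2}\varphi^{2}m^{2}/4\leq4m .
\end{gather*}
So \eqref{eq:VI} holds on $\cK$, and $0\notin\cK$. Finally,
$\|X^{\sigma}\|^{2}\geq a^{2}m^{2}/2$ and $\|Y\|^{2}\leq64m$. Proposition
\ref{prop:realize} completes the proof.
\end{proof}

\section{Consequences for constrained minimization}\label{sec:hsm}

For a continuous convex target function $f$ and a nonexpansive operator $T$, the
hybrid subgradient method of \cite{CZZ} is
\begin{equation}\label{eq:hsm}
x^{k+1}=T\big(x^{k}-\alpha_kv^{k}/\|v^{k}\|\big),\qquad v^{k}\in\partial f(x^{k}),
\end{equation}
where the quotient is zero if $v^{k}=0$. A point that is
$(\tau,\bar L)$-compatible with $(\Gamma,f)$, in the sense of \cite{CZZ}, must
lie within distance $\tau$ of $\Pi(\Gamma,\gamma)$. Our examples obstruct this
for every target function.

\begin{corollary}
Take the data of Theorem \ref{thm:accuracy}(ii) with $T=T_\sigma$, or those of
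Theorem \ref{thm:strings}(ii) with $T=O_\sigma$. For every $\sigma$, every $f$,
every starting point and all step-sizes $\alpha_k\to0$, the sequence
\eqref{eq:hsm} converges to $x_\sigma$. Hence, if
$g\leq\gamma<\Phi(x_\sigma)$ and $\tau<d(x_\sigma,\Pi(\Gamma,\gamma))$, only
finitely many of its terms are $(\tau,\bar L)$-compatible with $(\Gamma,f)$.
\end{corollary}

\begin{proof}
The operator $T$ is built from projections by compositions and convex
combinations, so it is averaged \cite[Chapter 4]{BC}. Thus
$\|Tx-x_\sigma\|<\|x-x_\sigma\|$ for $x\neq x_\sigma$. Fix $\varepsilon>0$. By
compactness, the decrease is at least some $\eta\in(0,\varepsilon]$ on the sphere
of radius $\varepsilon$ about $x_\sigma$. If $x$ is outside this sphere, compare
it with the point where the segment from $x_\sigma$ to $x$ meets the sphere.
Nonexpansiveness then shows that the decrease at $x$ is also at least $\eta$.
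Once $|\alpha_k|\leq\eta/2$, we therefore have
\[
\|x^{k+1}-x_\sigma\|\leq\max\{\|x^{k}-x_\sigma\|-\eta/2,\ 2\varepsilon\}.
\]
So the iterates eventually stay within $2\varepsilon$ of $x_\sigma$.
\end{proof}

Our lower bounds use sets of large codimension, in a dimension that grows with
$m$. They do not decide how good the best order is for hyperplanes or
half-spaces, or in a fixed dimension. Nor do they cover unequal strings or
weights, sweeps that visit a constraint several times, or orders and relaxations
that change from sweep to sweep.

\end{document}
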